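\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\s}{\mathbf s}
\newcommand{\h}{\mathbf h}
\newcommand{\f}{\mathbf f}
\newcommand{\y}{\mathbf y}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\W}{\mathbf W}
\newcommand{\LL}{\mathbf L}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\title{Identifiability of Time-Contrastive Learning\\ by Changing One Source at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear independent component analysis (ICA) can be solved when the sources are nonstationary. Hyv\"arinen and Morioka proved that time-contrastive learning (TCL), which trains a classifier to recognize time segments, recovers the sufficient statistics of the sources up to an invertible affine map. The usual proofs first solve a linear system for this map and then show separately that it is invertible. Here, we replace both stages by one observation. Changing one source at a time factors the modulation matrix as $\LL=\W\B$, where $\W$ holds the classifier weights and $\B$ the responses of the features. Since $\LL$ has full rank, so do both factors, and the theorem follows. The proof uses no Jacobian, no inverse of the modulation matrix and no separate argument about linear independence of functions. It assumes nothing about the learned weights beyond optimality.
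\end{abstract}

\section{Introduction}

A basic question in unsupervised learning is whether the learned features correspond to the variables that generated the data. For independent sources under an unknown nonlinear mixing, independence alone does not ensure this \cite{HP99}. Hyv\"arinen and Morioka \cite{HM16} obtained a positive answer by letting the source distributions change between time segments. Their main theorem says that the last hidden layer of an optimal segment classifier equals a point-wise function of the sources, up to an invertible affine map.

Their proof has become a template. One writes the density of the observations by the change-of-variables formula and cancels the Jacobians between segments. One then inverts the matrix of modulation parameters to obtain an affine relation, and finally proves the relation invertible. Variants cover general auxiliary variables \cite{HST19}, variational autoencoders \cite{KKMH20} and non-differentiable sufficient statistics \cite{Lach22}; see \cite{HKM23} for a review.

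Shorter arguments come from comparing classifiers directly. Roeder et al.\ \cite{RMK21} need no densities, but they impose a rank condition on the weights of both classifiers, whereas the TCL theorem imposes none on the learned one. Nielsen et al.\ \cite{Nie26} give a proof with conditions on one classifier only. Theirs is the simplest argument we know that can be adapted to the full theorem, and it still constructs the map first and proves it invertible afterwards. Related results for classifiers of latent-variable data appear in \cite{Rei24,ZK26}, and a machine-checked theorem of the same type in \cite{MZ26}.

Here, we prove the theorem of \cite{HM16} from a single matrix factorization. First, we recall the learning method and the generative model. Second, we give the complete proof, which takes three short paragraphs. Finally, we compare it with the earlier arguments and say which ingredients come from them.

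\section{Learning by discriminating time segments}

A time series is cut into $T$ segments, and each data point $\x\in\R^n$ is labelled by the index $C$ of its segment. Segment $\tau$ has probability $\pi_\tau>0$. Only the joint distribution of $(\x,C)$ matters below, so we omit the time index.

TCL \cite{HM16} fits a measurable feature extractor $\h:\R^n\to\R^m$ jointly with the multinomial logistic regression
\begin{equation}\label{eq:mlr}
r_\tau(\x)=\frac{\exp(\w_\tau^T\h(\x)+b_\tau)}{\sum_{j=1}^T\exp(\w_j^T\h(\x)+b_j)},
\qquad \w_1=\mathbf 0,\quad b_1=0 .
\end{equation}
We write $\W$ for the $T\times m$ matrix with rows $\w_\tau^T$.

\section{TCL as estimator of the segment posterior}
\label{sec:opt}

The theorem concerns the ideal outcome of learning, with unlimited data and an unrestricted feature extractor. As in \cite[Section~3]{HM16}, this means that the classifier outputs the true posterior:
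\begin{equation}\label{eq:opt}
r_\tau(\x)=P(C=\tau\mid\x),\qquad \tau=1,\ldots,T.
\end{equation}
Indeed, the loss $E[-\log r_C(\x)]$ is a constant plus the expected Kullback--Leibler divergence between the two sides of (\ref{eq:opt}). If some classifier makes this divergence zero, then the minimizers are exactly those that satisfy (\ref{eq:opt}) almost surely. For the model below such a classifier exists, and we exhibit it after the proof.

\section{Nonlinear ICA model with modulated sources}

Within segment $\tau$, the sources $\s=(s_1,\ldots,s_n)\in\R^n$ are independent, with joint density
\begin{equation}\label{eq:model}
p_\tau(\s)=\frac1{Z_\tau}\exp\Big(\sum_{i=1}^n\lambda_i(\tau)\,q(s_i)\Big).
\end{equation}
Here $q:\R\to\R$ is measurable and $Z_\tau$ is a finite normalizing constant. For instance, $q(s)=-s^2/2$ and $q(s)=-|s|$ give Gaussian and Laplacian sources of changing scale. Note that $q$ is not constant, even almost everywhere, because a positive constant is not integrable over $\R^n$. We abbreviate $q(\s)=(q(s_1),\ldots,q(s_n))^T$.

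The observation is $\x=\f(\s)$, where $\f:\R^n\to\R^n$ is continuous and one-to-one. This includes the smooth invertible mixings of \cite{HM16}. Conditioning on $\x$ is then the same as conditioning on $\s$: for every compact $K$, the event $\s\in K$ is the event that $\x$ lies in the compact set $\f(K)$.

\section{Identifying the sources by one factorization}

The following is Theorem~1 of \cite{HM16}, with smoothness of $\f$ relaxed to continuity.

\begin{Theorem}\label{thm}
Suppose that:
\begin{enumerate}\def\labelenumi{A\theenumi.}
\item The sources follow (\ref{eq:model}), and $\x=\f(\s)$ with $\f$ continuous and one-to-one.
\item TCL is run with $m=n$ features and reaches the optimum (\ref{eq:opt}).
\item The $T\times n$ matrix $\LL$ with entries $\lambda_i(\tau)-\lambda_i(1)$ has rank $n$.
\end{enumerate}
Then there are an invertible $\A\in\R^{n\times n}$ and a vector $\mathbf d\in\R^n$ such that
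\begin{equation}\label{eq:goal}
q(\s)=\A\h(\x)+\mathbf d .
\end{equation}
This holds at every point if (\ref{eq:opt}) does, and almost surely if (\ref{eq:opt}) holds almost surely.
\end{Theorem}

\noindent\textit{Proof:}
Put $\y(\s)=\h(\f(\s))$. By (\ref{eq:mlr}), (\ref{eq:opt}) and Bayes' rule applied to $\s$, the log-odds of segment $\tau$ against segment $1$ are
\begin{equation}\label{eq:odds}
\w_\tau^T\y(\s)+b_\tau
=\log\frac{\pi_\tau p_\tau(\s)}{\pi_1p_1(\s)}
=[\LL q(\s)]_\tau+\log\frac{\pi_\tau Z_1}{\pi_1Z_\tau}.
\end{equation}
Thus $\W\y(\s)-\LL q(\s)$ is constant.

Choose $\uu,\vv\in\R^n$ with $\delta_i=q(v_i)-q(u_i)\ne0$ for all $i$, and let $\uu^i$ be $\uu$ with its $i$th entry changed to $v_i$. Moving from $\uu$ to $\uu^i$ adds $\delta_i$ times the $i$th column of $\LL$ to $\LL q(\s)$, and hence also to $\W\y(\s)$. So the $n\times n$ matrix $\B$ with columns $(\y(\uu^i)-\y(\uu))/\delta_i$ satisfies
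\begin{equation}\label{eq:factor}
\LL=\W\B .
\end{equation}

By A3 both factors have rank $n$, so $\W$ is one-to-one and $\B$ is invertible. The constant vector above is $\W(\y(\s)-\B q(\s))$, so $\y(\s)-\B q(\s)$ is itself a constant $\mathbf c$. This is (\ref{eq:goal}) with $\A=\B^{-1}$ and $\mathbf d=-\A\mathbf c$. \qed

\paragraph{The almost-sure case}
The proof just given reads (\ref{eq:opt}) point by point, as \cite{HM16} does. If (\ref{eq:odds}) fails on a null set, we only have to choose $\uu,\uu^1,\ldots,\uu^n$ outside that set. Draw $\uu$ and $\vv$ independently from $p_1$. Since the sources are independent, each $\uu^i$ again has density $p_1$, so all $n+1$ points avoid the null set almost surely. The events $\delta_i\neq0$ are independent, and each has positive probability because $q$ is not almost everywhere constant. A suitable pair $\uu,\vv$ therefore exists, and the proof gives (\ref{eq:goal}) outside the null set.

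\paragraph{Existence of the optimum}
The second equality in (\ref{eq:odds}) uses only the model. It shows that (\ref{eq:opt}) is attained by taking $\h=q\circ\f^{-1}$ on the range of $\f$, $\W=\LL$ and $b_\tau=\log(\pi_\tau Z_1/(\pi_1Z_\tau))$. This is the classifier promised in Section~\ref{sec:opt}, so the theorem applies to every global minimizer of the loss.

\medskip
As observed in \cite{HM16}, linear ICA \cite{Comon94} removes the remaining matrix. We state this within one segment, since that is where (\ref{eq:model}) guarantees independence.

\begin{Corollary}
Under A1--A3, fix a segment $\tau$. Let $\mathbf U$ be any invertible matrix for which the entries of $\mathbf U\h(\x)$ are independent in that segment; $\A$ is one such matrix. Then these entries are the $q(s_i)$, up to order, scale and additive constants.
\end{Corollary}

\noindent\textit{Proof:}
The Darmois--Skitovich theorem \cite[Chapter~3]{KLR73} states that if $z_1,\ldots,z_n$ are independent and $\sum_i\alpha_iz_i$ is independent of $\sum_i\beta_iz_i$, then every $z_i$ with $\alpha_i\beta_i\ne0$ is Gaussian or constant. The variable $z_i=q(s_i)$ is neither, because $E[\exp(-\lambda_i(\tau)z_i)\mid C=\tau]$ is the integral of a positive constant over $\R$, which is infinite. Since $\mathbf U\h(\x)=\mathbf U\B q(\s)+\mathbf U\mathbf c$, no column of $\mathbf U\B$ has two nonzero entries. Being invertible, $\mathbf U\B$ is a scaled permutation matrix. \qed

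\paragraph{Summary of the argument}
Each factor in (\ref{eq:factor}) supplies half of the theorem. The rank of $\W$ makes the features affine in $q(\s)$, and the rank of $\B$ makes that dependence invertible. The unknown linear mixing also acquires a direct meaning: its $i$th column is the change in the features per unit change in $q(s_i)$. The same argument proves the two extensions outlined in \cite{HM16}.

\paragraph{Extension 1: Stationary sources}
Suppose that only $s_1,\ldots,s_k$ are modulated, that the first $k$ columns of $\LL$ are linearly independent, and that $m=k$. The other columns are zero, so the stationary sources drop out of the right-hand side of (\ref{eq:odds}). Changing only the first $k$ sources in the proof gives (\ref{eq:goal}) for $(q(s_1),\ldots,q(s_k))^T$.

\paragraph{Extension 2: General exponential families}
Each source may also have its own baseline density and $V$ sufficient statistics, with $m=nV$. One then changes each source $V$ times. The Supplementary Material gives the statement and proof.

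\section{Comparison with earlier proofs}

\paragraph{Steps removed}
The proof in \cite{HM16} transforms the densities to the space of observations and cancels their Jacobian determinants. It then solves for $q(\s)$ with the pseudoinverse $\LL^+$. Last, it shows that $\LL^+\W$ is invertible by contradiction, from the linear independence of the functions $q(s_i)$.

The argument in \cite{Nie26} has no Jacobians. It selects labels that give an invertible square weight matrix and solves for the linear map. It then selects inputs whose features form a second invertible matrix, and deduces that the map is invertible. To apply it to TCL, one must also compute the true posterior, account for the biases, and verify the spanning hypothesis that provides those inputs.

Our proof keeps the computation of the posterior and the choice of inputs. The inputs are chosen so that the changes in $q(\s)$ lie along the coordinate axes, and the columns of $\LL$ can then be read off. There are no labels to select, no system to solve for $q(\s)$, and no second argument for invertibility. The earlier proofs are already elementary, so the gain consists in dropping these steps.

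\paragraph{Ingredients borrowed}
The constancy of $\W\h(\x)-\LL q(\s)$ is the central identity of \cite{HM16}, which (\ref{eq:odds}) rederives. Applying Bayes' rule to the latent variables is done in \cite{Rei24}, and identifiability without smoothness is treated in \cite{XB23}. Expressing the features as a linear function of the latents, modulo the null space of the classifier weights, appears in \cite{ZK26}. Evaluation at finitely many points, followed by a rank argument, is how \cite{KKMH20,Lach22,Nie26} prove invertibility of a map that they have already constructed. Changes of single latents serve as training data in \cite{AHB22}, whereas here they occur only in the proof, and resampling one coordinate is familiar from the Efron--Stein inequality. Our contribution is to note that evaluating the log-odds at these $n+1$ points proves the whole theorem at once.

\section{Conclusion}

We proved the identifiability theorem for time-contrastive learning from Bayes' rule and the fact that a product of matrices has rank no larger than either factor. Changing one source at a time shows that the modulation matrix factors through the learned classifier. Its full rank then gives both the affine form of the features and the invertibility of that form. Like the original theorem, the result concerns the exact optimum with unlimited data.

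\appendix
\section*{Supplementary Material}

\subsection*{Proof of Extension 2}

Let the sources have densities
\[
p_\tau(\s)=\frac1{Z_\tau}\prod_{i=1}^n\exp\big(q_{i,0}(s_i)+\boldsymbol\lambda_i(\tau)^T\mathbf q_i(s_i)\big),
\qquad \mathbf q_i:\R\to\R^V .
\]
Assume that no statistic is redundant, meaning that no $\mathbf q_i(s_i)$ lies almost surely in a proper affine subspace of $\R^V$. Let $q(\s)\in\R^{nV}$ stack the $\mathbf q_i(s_i)$, and let row $\tau$ of $\LL$ concatenate the vectors $\boldsymbol\lambda_i(\tau)-\boldsymbol\lambda_i(1)$. Suppose that $\f$ is as before, that $\LL$ has rank $nV=m$, and that (\ref{eq:opt}) holds almost surely. We claim that (\ref{eq:goal}) holds almost surely, with an invertible $\A\in\R^{nV\times nV}$.

The baselines $q_{i,0}$ cancel in (\ref{eq:odds}), so $\W\y(\s)-\LL q(\s)$ is constant outside a null set. Draw $\uu,\vv^1,\ldots,\vv^V$ independently from $p_1$, and let $\uu^{i,j}$ be $\uu$ with its $i$th entry changed to $v^j_i$. Each of these points has density $p_1$, so almost surely all of them avoid the null set. Then
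\[
\W\mathbf H=\LL\mathbf D,
\]
where $\mathbf H$ has columns $\y(\uu^{i,j})-\y(\uu)$, and $\mathbf D$ is block diagonal, its $i$th block having columns $\mathbf q_i(v_i^j)-\mathbf q_i(u_i)$, $j=1,\ldots,V$.

For $j\le V$, the affine hull of $\mathbf q_i(u_i),\mathbf q_i(v_i^1),\ldots,\mathbf q_i(v_i^{j-1})$ is a proper affine subspace, so $\mathbf q_i(v_i^j)$ falls outside it with positive conditional probability. Each block is therefore invertible with positive probability. The blocks are independent, so we can fix a draw for which the displayed identity holds and $\mathbf D$ is invertible. Then $\LL=\W\B$ with $\B=\mathbf H\mathbf D^{-1}$, and the last paragraph of the proof of Theorem~\ref{thm} applies with $nV$ in place of $n$. \qed

\end{document}
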